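# Approximation Thresholds for Stabbing Intervals and Low Rectangles with Demands

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the weighted rectangle stabbing problem in which every rectangle has demand at least $q$ and meets at most $h$ rows of the grid. Without the bound $h$, the natural LP-relaxation is known to have integrality gap $\frac{q+1}{q}$. For intervals ($h=1$) we show that the gap is the unique root $\alpha_q\in(1,\frac{q+1}{q})$ of $\alpha^q=eq(\alpha-1)$, and we give an algorithm, called *SWEEP*, that achieves this ratio. For $q=2$ the ratio drops from $1.5$ to about $1.321$. The same algorithm beats $\frac{q+1}{q}$ for every finite $h$. As $h$ grows, the gap approaches $\frac{q+1}{q}$ at rate $2^{-\Theta(h)}$ for each fixed $q\ge2$, but only at rate $\Theta(h^{-2})$ for $q=1$ and unit weights. Assuming the Unique Games Conjecture, the gap is the approximation threshold for all $q$ and $h$.

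# 1 Introduction.

An instance of the *weighted rectangle stabbing problem* (WRSP) consists of a grid, whose columns and rows have positive integral weights, and a family of axis-parallel rectangles with positive integral demands. Every rectangle meets some column and some row. A solution assigns nonnegative integral multiplicities to the columns and rows so that the multiplicities of the lines meeting a rectangle add up to at least its demand. The total weight is to be minimized.

The *height* of a rectangle is the number of rows that it meets, and rectangles of height 1 are called *intervals*. We write WRSP$(q,h)$ for the instances with all demands at least $q$ and all heights at most $h$. A rectangle may meet any number of columns. The integrality gap of the natural formulation of WRSP$(q,h)$ is denoted by $\gamma(q,h)$, and by $\gamma_1(q,h)$ when all weights are 1.

**Motivation.** Kovaleva and Spieksma [9] found two ways to get below the factor 2 for WRSP. Demands of at least $q$ give $\frac{q+1}{q}$, and height 1 with unit demands gives $\frac{e}{e-1}$. Already for $q=2$ the first number is the smaller one. This raises the question of this paper: *how much is small height worth, and how does the answer depend on the demands?*

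The question can also be read in terms of integer programs $\min\{wx \mid (B|C)x\ge d,\ x\ge0 \text{ integral}\}$, where $B$ and $C$ have consecutive ones in their rows. There it asks how the gap depends on the smallest right-hand side and on the number of ones per row of $C$.

**Literature.** Hassin and Megiddo [7] studied several problems of stabbing objects by lines. Gaur et al. [6] gave a 2-approximation algorithm for rectangle stabbing. Kovaleva and Spieksma [9] proved that $\gamma(q,\infty)=\gamma_1(q,\infty)=\frac{q+1}{q}$, and that their algorithm *STAB* attains the gap $\frac e{e-1}$ for intervals with unit demands. They remark that *STAB* can be adapted to arbitrary demands. Ben-David et al. [1] gave gap constructions for unions of several intervals.

Elbassioni and Ray [5] recast *STAB* as rounding at a random threshold. They obtained ratios below 2 for unit squares and for mixtures of horizontal and vertical segments. Elbassioni et al. [4] used the framework of Kumar et al. [10] to derive from Unique Games that the ratios $2$ and $\frac e{e-1}$ are optimal for unit demands. A proof of the Unique Games Conjecture (UGC) has been announced in [11]; we keep it as an explicit assumption.

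To our knowledge, $\frac{q+1}q$ was the best ratio known for WRSP$(q,h)$ whenever $(q,h)\ne(1,1)$.

**Our results.** First, we settle the case of intervals. Let $\alpha_q$ be the root in $(1,\frac{q+1}q)$ of

$$\alpha^q=e\,q\,(\alpha-1). \tag{1}$$

| $q$ | 1 | 2 | 3 | 4 | 10 |
|---|---|---|---|---|---|
| $(q+1)/q$ | 2 | 1.5 | 1.333 | 1.25 | 1.1 |
| $\alpha_q$ | 1.582 | 1.321 | 1.226 | 1.176 | 1.078 |

We have $\alpha_1=\frac e{e-1}$, $\alpha_2=e-\sqrt{e^2-2e}$, and $\alpha_q=1+q^{-1}-q^{-3/2}+O(q^{-2})$. So intervals always have a smaller gap than rectangles, but for large demands the advantage is of lower order than $1/q$.

Second, we study how fast the advantage disappears as the height grows. Here $q=1$ and $q\ge2$ behave differently. Third, we show that under UGC these statements hold for all polynomial-time algorithms, and not just for LP-rounding. In detail:

- $\gamma(q,1)=\gamma_1(q,1)=\alpha_q$ for every $q\ge 1$ (Section 3).

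- For every $h\ge1$ and $q\ge2$ (Section 4),
$$\tfrac{q+1}{q}-2^{1-h/28}\ \le\ \gamma_1(q,h)\ \le\ \gamma(q,h)\ \le\ \tfrac{q+1}{q}-(3q)^{-19h}.$$

- For every $h\ge1$ (Section 4),
$$2-\frac{45}{h^2}\ \le\ \gamma_1(1,h)\ \le\ 2-\frac1{2700h^2},\qquad \gamma(1,h)\le 2-\frac1{1200h^4}.$$

- For all $q$, $h$ and $\varepsilon>0$, WRSP$(q,h)$ can be approximated within $\gamma(q,h)+\varepsilon$. Assuming UGC, approximation within $\gamma(q,h)-\varepsilon$ is NP-hard. The same holds with $\gamma_1$ for unit weights (Section 5).

All upper bounds in the first three items are achieved by the deterministic algorithm *SWEEP*. The constants in the second and third items are not optimized. For $q=1$ with arbitrary row weights we do not determine the order of $2-\gamma(1,h)$.

# 2 Preliminaries.

We write $[a:b]$ for $\{a,\dots,b\}$. The rows are numbered $1,\dots,m$ from bottom to top. Column $c$ has weight $w_c$ and row $r$ has weight $v_r$. Rectangle $i\in[1:n]$ has demand $d_i$, and meets a set $C_i$ of consecutive columns and a set $R_i$ of consecutive rows. With the notation $y(C)=\sum_{c\in C}y_c$, the natural formulation is

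$$\min\{\,wy+vz \mid y(C_i)+z(R_i)\ge d_i\ \ \forall i,\quad y,z\ge0\text{ integral}\,\}. \tag{2}$$

Its value is denoted by $OPT$, and the value of its LP-relaxation by $LP$. The integrality gap of a class of instances is the supremum of $OPT/LP$ over the class.

For integral vectors $a$ and $b$, let $\mathrm{IP}^y(a)$ be the problem of minimizing $wy$ over integral $y\ge0$ with $y(C_i)\ge a_i$ for all $i$. Let $\mathrm{IP}^z(b)$ be the corresponding problem for the rows. The constraint matrices of these problems have consecutive ones, so they are totally unimodular. This gives the following standard fact (see [9, 12]).

**Lemma 2.1.** *The problems $\mathrm{IP}^y(a)$ and $\mathrm{IP}^z(b)$ can be solved in polynomial time. Their LP-relaxations, and the duals of these relaxations, have integral optimal solutions.*

Throughout, $(y,z)$ is an optimal solution of the LP-relaxation of (2), and

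$$Y=wy,\qquad Z=vz,\qquad x_i=y(C_i),\qquad u_i=z(R_i),\qquad t_0=\frac q{q+1}.$$

Call rectangle $i$ *critical* if $\lfloor x_i\rfloor+\lfloor u_i\rfloor<d_i$. Since $x_i+u_i\ge d_i$, for a critical rectangle neither $x_i$ nor $u_i$ is an integer, and $\lceil x_i\rceil+\lceil u_i\rceil=d_i+1$. After rounding down, exactly one unit is missing. It has to come either from the columns or from the rows.

We make this decision by comparing $\theta_i=x_i/\lceil x_i\rceil$ with a threshold $t\in(0,1]$:

$$(a_i(t),b_i(t))=\begin{cases}(\lceil x_i\rceil,\lfloor u_i\rfloor)&\text{if $i$ is critical and }\theta_i\ge t,\\ (\lfloor x_i\rfloor,\lceil u_i\rceil)&\text{if $i$ is critical and }\theta_i<t,\\ (\lfloor x_i\rfloor,\lfloor u_i\rfloor)&\text{otherwise.}\end{cases}$$

Then $a_i(t)+b_i(t)\ge d_i$ and $a_i(t)\le x_i/t$, and $b_i(t)$ is nondecreasing in $t$. We denote the optimum value of $\mathrm{IP}^z(b(t))$ by $\psi(t)$.

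**Lemma 2.2.** *Suppose that all demands are at least $q$, and let $b=b_i(t)\ge1$.*

1. *If $b>u_i$, then $u_i>b-1+(1-t)\max\{1,q+1-b\}$.*
2. *If $t\le t_0$, then $u_i\ge b\,(1-t/q)$.*
3. *If $t\ge t_0$, then $u_i\ge b\,q(1-t)$.*

**Proof.** If $b\le u_i$, parts 2 and 3 are clear, because the factors multiplying $b$ are at most 1. So let $b>u_i$. Then $i$ is critical and $x_i<at$, where $a=\lceil x_i\rceil=d_i+1-b\ge\max\{1,q+1-b\}$. Hence $u_i>d_i-at=b-1+a(1-t)$, which proves part 1.

For $b\ge q$, part 2 follows from $u_i>b-t\ge b(1-t/q)$. The rest of part 2, and part 3, follow from part 1 and the identities

$$b-1+(q+1-b)(1-t)=b\Big(1-\frac tq\Big)+(q-b)\Big(1-\frac t{t_0}\Big)=bq(1-t)+(b-1)(q+1)(t-t_0).\qquad\square$$

# 3 The Algorithm *SWEEP*.

Figure 1 describes the algorithm. It extends *STAB* [9], which orders the rows by their LP-values. *SWEEP* orders the critical rectangles instead, by the factor $1/\theta_i$ by which the columns must be scaled to supply the missing unit.

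> 1. compute an optimal solution $(y,z)$ of the LP-relaxation of (2);
> 2. for each $t\in\{\theta_i: i\text{ critical}\}\cup\{1\}$, solve $\mathrm{IP}^y(a(t))$ and $\mathrm{IP}^z(b(t))$, and combine the two solutions;
> 3. return the cheapest combination.

Figure 1: Algorithm *SWEEP*.

There are at most $n+1$ combinations, and each is feasible. Every $t\in(0,1]$ yields one of the pairs $(a(t),b(t))$ tried in Step 2. Moreover, $y/t$ is a fractional solution of $\mathrm{IP}^y(a(t))$. By Lemma 2.1, the value $V$ returned by *SWEEP* therefore satisfies

$$V\le Y/t+\psi(t)\qquad\text{for all }t\in(0,1]. \tag{3}$$

At $t=t_0$, Lemma 2.2 gives $\psi(t_0)\le Z/t_0$, and we recover the bound $\frac{q+1}q$ of [9].

In Subsection 3.1 we show that *SWEEP* achieves $\alpha_q$ for intervals, and in Subsection 3.2 we give matching instances. In this section $\alpha=\alpha_q$ and $\beta=q(\alpha-1)\in(0,1)$, so that (1) reads

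$$q\ln\alpha-\ln\beta=1. \tag{4}$$

Lemma 7.1 in the appendix shows that $\alpha$ is well defined, and that $\beta>e^{-1/2}$ for $q\ge2$.

## 3.1 An approximation result.

**Theorem 3.1.** *For every instance of WRSP$(q,1)$, SWEEP returns a solution of value at most $\alpha_q\cdot LP$.*

**Proof.** As in [5], we average (3) over a random threshold. Let $t$ have density $\alpha$ on $[\beta/\alpha,1/\alpha)$ and density $q\alpha$ on $[1/\alpha,1]$. The total mass is $(1-\beta)+\beta=1$. By (4),

$$\mathbb E[1/t]=\alpha\ln(1/\beta)+q\alpha\ln\alpha=\alpha.$$

It remains to show that $\mathbb E[\psi(t)]\le\alpha Z$.

*Claim.* For all $s\ge0$ and $k\in[0:q-1]$,

$$\Pr[1-t<s]\le(\alpha-1)k+\alpha(q-k)s.$$

For $k=0$ this holds because the density is at most $q\alpha$. For $k=q-1$ it holds because the part of the density exceeding $\alpha$ has total mass $(q-1)(\alpha-1)$. The right-hand side is affine in $k$, so the claim follows.

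Since all heights are 1, an optimal solution of $\mathrm{IP}^z(b(t))$ gives each row the largest value $b_i(t)$ among its intervals. Consider a row $r$, and write $z_r=j+f$ with $j$ integral and $0\le f<1$. Put $k=\min\{j,q-1\}$.

The multiplicity of $r$ is at most $j+1$. By Lemma 2.2(1), it equals $j+1$ only if $f>(q-k)(1-t)$. By the claim with $s=f/(q-k)$, the expected multiplicity is at most

$$j+(\alpha-1)k+\alpha f\le\alpha z_r.$$

Multiplying by $v_r$ and summing over the rows completes the proof. $\square$

## 3.2 Tightness.

The claim above is tight for two kinds of rows: those with $z_r$ between $0$ and $1$, and those with $z_r$ between $q-1$ and $q$. The following instances contain both kinds. For $q=1$ they are the instances of [9].

**Theorem 3.2.** *For every $q\ge1$ there are instances with height 1, unit weights and all demands equal to $q$ for which $OPT/LP$ is arbitrarily close to $\alpha_q$.*

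**Proof.** For a large integer $P$, put $A=\lfloor\alpha P/q\rfloor$, $B=qA$ and $M=\lfloor B/\beta\rfloor$. The grid has $M!$ columns. A *$j$-row* is a row carrying $j$ intervals that split the columns into $j$ equal parts. The instance has

- $q$ separate $j$-rows for each $j\in[1:A]$, called *coarse* rows;
- one $j$-row for each $j\in[B+1:M]$, called *fine* rows.

Put $T=q\alpha(1/\beta-1)$, so that $q(M-B)=(T+o(1))P$ as $P\to\infty$.

*Claim 1.* $LP\le(\beta+T+o(1))P$.

Give each column the value $P/M!$, and each $j$-row the value $\max\{0,q-P/j\}$. This solution is feasible. The columns cost $P$, and the coarse rows cost

$$q\sum_{P/q<j\le A}(q-P/j)=(\beta-q\ln\alpha+o(1))P.$$

The fine rows cost $(T+\ln\beta+o(1))P$. The claim follows from (4).

*Claim 2.* $OPT\ge B+q(M-B)$.

Take an integral solution whose columns have total multiplicity $X$. In any $j$-row, some interval receives at most $\lfloor X/j\rfloor$ from the columns. Hence the fine rows cost at least $q(M-B)-S$, where

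$$S=\sum_{j=B+1}^M\min\{q,\lfloor X/j\rfloor\}.$$

Suppose that $X\le B$. Then $S=0$. Every coarse $j$-row with $j>X/q$ has positive multiplicity, and there are $q(A-\lfloor X/q\rfloor)\ge B-X$ such rows. This proves the claim in this case.

Suppose that $X>B$. It suffices to show that $S\le X-B$. If $q=1$ or $X\le2B$, every term of $S$ is at most 1 and the terms with $j>X$ vanish, so the inequality holds. If $q\ge2$ and $X>2B$, then

$$S\le X\ln(M/B)\le X\ln(1/\beta)\le X/2\le X-B.$$

This proves Claim 2.

The two claims give $OPT/LP\ge\frac{\alpha+T}{\beta+T}-o(1)$. Since $(\alpha-1)T=\alpha(1-\beta)$, this fraction equals $\alpha$. $\square$

# 4 *SWEEP* for Rectangles of Bounded Height.

In Subsection 4.1 we bound the ratio of *SWEEP* on WRSP$(q,h)$. Subsection 4.2 shows that the dependence on $h$ is of the right form for each fixed $q\ge2$, and for $q=1$ with unit weights.

## 4.1 An approximation result.

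**Theorem 4.1.** *For every instance of WRSP$(q,h)$, the ratio between the value returned by SWEEP and $LP$ is at most*

- *$\frac{q+1}q-(3q)^{-19h}$, if $q\ge2$;*
- *$2-\frac1{2700h^2}$, if $q=1$ and all rows have weight 1;*
- *$2-\frac1{1200h^4}$, if $q=1$ and the weights are arbitrary.*

**Proof.** The idea is that rectangles of small height cannot make Lemma 2.2 nearly tight at many thresholds at once. For $0\le s<\frac1{q+1}$, define

$$\tau(s)=\frac{t_0}{1-s},\qquad t(s)=q(1-\tau(s)),\qquad\varphi(s)=\frac{qs}{1-(q+1)s}.$$

Then $0<t(s)\le t_0\le\tau(s)<1$ and $t_0/t(s)=1+\varphi(s)$. Put $E=t_0V-(Y+Z)$, so that the ratio to be bounded is $\frac{q+1}{q}\big(1+\frac{E}{Y+Z}\big)$.

By Lemmas 2.1 and 2.2(3), $\psi(\tau(s))\le Z/t(s)$. Hence (3) at the threshold $\tau(s)$ gives

$$E\le Z\varphi(s)-Ys. \tag{5}$$

Now consider numbers $0\le s_1<\dots<s_{N+1}\le\frac1{9q^2}$, and write $\tau_k=\tau(s_k)$ and $t_k=t(s_k)$. Since $1-t_k/q=\tau_k$, Lemma 2.2(2) gives

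$$u_i\ge\tau_k\,b_i(t_k)\qquad\text{for all }i, \tag{6}$$

and so $\psi(t_k)\le Z/\tau_k$. Call $k\in[1:N]$ *profitable* if the better bound

$$\psi(t_k)\le\frac Z2\Big(\frac1{\tau_k}+\frac1{\tau_{k+1}}\Big)$$

holds. For a profitable $k$, inequality (3) at the threshold $t_k$ gives

$$E\le Y\varphi(s_k)-Z\,\frac{s_k+s_{k+1}}2. \tag{7}$$

**Lemma 4.2.** *A profitable index exists in each of the following cases:*

*(a) $N=h(h+1)$;*

*(b) $N=8h$, and $s_{k+1}=9q^2s_k$ for all $k\in[1:N]$;*

*(c) $q=1$, all rows have weight 1, $N=3h$ and $s_{N+1}\le\frac1{3N}$.*

We first deduce the theorem from the lemma. Inequalities (5) and (7) are homogeneous, so for this purpose we may assume that $Y+Z=1$.

*The case $q\ge2$.* Take $N=8h$ and $s_k=(9q^2)^{k-N-2}$, so that $s_1=(3q)^{-16h-2}$. We show that $E\le-s_1/4$. This suffices, because $s_1/4\ge(3q)^{-19h}$.

If $Y\ge3qZ$, then $Y\ge\frac34$. Use (5) with $s=\frac1{2(q+1)}$, for which $\varphi(s)=2qs$. This gives

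$$E\le s(2qZ-Y)\le-sY/3\le-s/4\le-s_1/4.$$

If $Y<3qZ$, then $Z\ge\frac1{4q}$. Take a profitable $k$ from part (b). Since $(q+1)s_k\le\frac14$, we have $\varphi(s_k)\le\frac43qs_k$. By (7),

$$E\le Zs_k\Big(4q^2-\frac{1+9q^2}2\Big)\le-qZs_k\le-s_1/4.$$

*The case $q=1$.* Take $N=3h$ if all rows have weight 1, and $N=h(h+1)$ otherwise. We show that $2E\le-\frac1{300N^2}$. This gives the second bound, and it gives the third because $h(h+1)\le2h^2$ and part (a) applies to all weights.

If $Z<\frac13$, then (5) with $s=\frac1{10}$ gives $E\le\frac1{24}-\frac1{15}=-\frac1{40}$.

Otherwise put $\sigma=\frac1{25N}\le\frac1{50}$ and $s_k=(k-1)\sigma/N$. Take a profitable $k$ from part (a) or (c). Adding (7) to (5) at $s=s_k$, we obtain

$$2E\le\varphi(s_k)-s_k-\frac{Z\sigma}{2N}\le\frac{2\sigma^2}{1-2\sigma}-\frac\sigma{6N}\le\frac1{300N^2}-\frac1{150N^2}.$$

This proves the theorem, given the lemma.

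**Proof of Lemma 4.2.** Put $e_k=\tau_k-t_0=t_0s_k/(1-s_k)$, and note that $e_k\le\frac1{8q^2}$. For $r\in[1:m+1]$, let $p(r)=z_1+\dots+z_{r-1}$. Call rectangle $i$ *$k$-tight* if $u_i<\tau_{k+1}b_i(t_k)$.

*Claim 1.* If $i$ is $k$-tight, then $b_i(t_k)=\lceil u_i\rceil\in[1:q]$ and $\tau_k\le u_i/\lceil u_i\rceil<\tau_{k+1}$. In particular, the set $R_i$ determines $k$.

Let $b=b_i(t_k)$. As $\tau_{k+1}<1$, we have $b>u_i$, and so $b=\lceil u_i\rceil\ge1$. If $b>q$, Lemma 2.2(1) would give

$$\frac{u_i}b>1-\frac{t_0}{q+1}=t_0+\frac1{(q+1)^2}>\tau_{k+1},$$

which is impossible. The lower bound on $u_i/b$ is (6).

Call a row *$k$-blocked* if it meets a $k$-tight rectangle.

*Claim 2.* If every row is $k$-blocked for at most $N/2$ indices $k$, then a profitable index exists.

By averaging, there is a $k$ for which the $k$-blocked rows contribute at most $Z/2$ to $vz$. Give each $k$-blocked row the value $z_r/\tau_k$, and each other row the value $z_r/\tau_{k+1}$. This is a fractional solution of $\mathrm{IP}^z(b(t_k))$: the $k$-tight rectangles are covered by (6), and the others because they are not $k$-tight. By Lemma 2.1, $k$ is profitable.

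*Part (a).* A row lies in at most $h(h+1)/2$ sets of at most $h$ consecutive rows. Now apply Claims 1 and 2.

*Part (b).* Fix a row $r$ and a parity. Form a bipartite graph with one class of vertices for the at most $h$ possible bottom rows of a rectangle meeting $r$, and one class for the at most $h$ possible top rows. For each $k$ of the given parity such that $r$ is $k$-blocked, choose one $k$-tight rectangle meeting $r$, and join its bottom row to its top row. By Claim 1, different indices give different edges.

We show that this graph is a forest. It then has at most $2h-1$ edges. So $r$ is blocked for fewer than $4h=N/2$ indices in total, and Claim 2 applies.

Suppose that there is a cycle. A rectangle with bottom row $r'$ and top row $r''$ has $u_i=p(r''+1)-p(r')$. Hence the alternating sum of the $u_i$ around the cycle is zero. Consequently, the alternating sum of the *excesses* $u_i-t_0\lceil u_i\rceil$ is an integer multiple of $t_0$.

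By Claim 1, the excess of a $k$-tight rectangle lies in $[e_k,qe_{k+1})$. Also $e_{k+1}\ge9q^2e_k>0$ for all $k$. Let $k$ be the largest index on the cycle. The other indices are distinct and belong to $\{k-2,k-4,\dots\}$, so their excesses add up to less than

$$q(e_{k-1}+e_{k-3}+\cdots)\le2qe_{k-1}<e_k.$$

Thus the alternating sum of the excesses is nonzero. Its absolute value is less than $2qe_{k+1}\le\frac1{4q}<t_0$, a contradiction.

*Part (c).* Here $t_0=\frac12$, $1/\tau_k=2(1-s_k)$ and $p(m+1)=Z$. Put $\sigma=s_{N+1}$, and suppose that no index is profitable. We construct $N$ large sets of rows with small pairwise intersections, and then show that there is no room for them. The construction uses the discrete rising sun argument. The final count is in the spirit of Córdoba's bound for the planar Kakeya problem [2].

Fix $k\in[1:N]$. Since the rows have weight 1, Lemma 2.1 and LP-duality give a family $\mathcal P_k$ of rectangles with pairwise disjoint row sets, whose demands $b_i(t_k)$ are positive and add up to $\psi(t_k)$. Let $r_1<\dots<r_J$ be their bottom rows and $\delta_1,\dots,\delta_J$ their demands $b_i(t_k)$. Put $r_{J+1}=m+1$, and define

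$$g_j=p(r_j)-\tau_{k+1}(\delta_1+\dots+\delta_{j-1}),\qquad j\in[1:J+1].$$

Let $G_k$ be the set of rows $r_j$ with $j\le J$ such that $g_j>g_{j'}$ for all $j'\in[j+1:J+1]$.

*Claim 3.* $|G_k|>(1-\sigma)Z$.

Let $r_j\in G_k$ be the bottom row of rectangle $i\in\mathcal P_k$. Then $0<g_j-g_{j+1}\le\tau_{k+1}\delta_j-u_i$, so $i$ is $k$-tight. By Claim 1, $\delta_j=1$ and $g_j-g_{j+1}\le\tau_{k+1}-\tau_k$.

As $j$ decreases from $J+1$ to $1$, the quantity $\max_{j'\ge j}g_{j'}$ increases only when $r_j\in G_k$, and then by at most $g_j-g_{j+1}$. Since $k$ is not profitable,

$$|G_k|(\tau_{k+1}-\tau_k)\ge g_1-g_{J+1}\ge\tau_{k+1}\psi(t_k)-Z>\frac{Z(\tau_{k+1}-\tau_k)}{2\tau_k}.$$

The claim follows from $\frac1{2\tau_k}=1-s_k\ge1-\sigma$.

*Claim 4.* $|G_k\cap G_l|\le2\sigma Z$ for $k<l$.

Let $r<r'$ be consecutive elements of $(G_k\cap G_l)\cup\{m+1\}$, and put $L=p(r')-p(r)$. Let $B_k$ be the sum of $b_i(t_k)$ over the members of $\mathcal P_k$ with bottom row in $[r:r'-1]$, and define $B_l$ likewise. By (6) and the definition of $G_k$ and $G_l$,

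$$\tau_kB_k\le L<\tau_{k+1}B_k,\qquad\tau_lB_l\le L<\tau_{l+1}B_l.$$

Since $\tau_{k+1}\le\tau_l$, we get $B_l<B_k$. Both numbers are integers, so

$$1\le B_k-B_l\le L/\tau_k-L/\tau_{l+1}\le2\sigma L.$$

There are $|G_k\cap G_l|$ such pairs $r,r'$, and their values of $L$ add up to at most $Z$. This proves the claim.

*Claim 5.* $|G_1\cup\dots\cup G_N|\le2hZ$.

Each row in the union is the bottom row of a rectangle with $b_i(t_0)\ge b_i(t_k)\ge1$ for some $k$. An optimal solution of $\mathrm{IP}^z(b(t_0))$ stabs all these rectangles with at most $\psi(t_0)\le2Z$ rows. The rectangles stabbed by one row have at most $h$ different bottom rows, which proves the claim.

By Claims 3–5 and inclusion–exclusion,

$$2hZ>N(1-\sigma)Z-N(N-1)\sigma Z=N(1-N\sigma)Z\ge2hZ.$$

This contradiction proves Lemma 4.2, and with it Theorem 4.1. $\square$

*Remark 4.1.* The difference between $q=1$ and $q\ge2$ comes from $\varphi'(0)=q$. For $q=1$ the linear terms in (5) and (7) cancel, so the thresholds can be equally spaced. For $q\ge2$, moving the threshold away from $t_0$ can have a linear cost in both directions, and the thresholds have to be spaced geometrically.

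## 4.2 Tightness.

**Theorem 4.3.** *For every $h\ge1$ we have $\gamma_1(1,h)\ge2-45/h^2$, and $\gamma_1(q,h)\ge\frac{q+1}q-2^{1-h/28}$ for $q\ge2$. These bounds hold already for instances with all demands equal to $q$.*

Both bounds come from the following construction. In this subsection $Y$ and $Z$ are free parameters.

**Lemma 4.4.** *Let $Y,Z,T>0$. For $k\in[1:K]$, let $j_k\in[1:q]$ and let $r_k,c_k$ be positive reals. Put $r_0=0$ and $c_{K+1}=Y$. Suppose that*

$$\frac{j_kZ}{r_k}+\frac{(q+1-j_k)Y}{c_k}\ge q\qquad\forall k\in[1:K], \tag{8}$$

$$r_k+c_{k+1}\ge T\qquad\forall k\in[0:K], \tag{9}$$

*and that the ratio of any two of the numbers $r_k/j_k$, $k\in[1:K]$, is less than an integer $L$. Then $\gamma_1(q,L(K-1)+1)\ge T/(Y+Z)$, using only demands equal to $q$.*

**Proof.** For a large integer $P$, put

$$n_k=\Big\lfloor\frac{Pr_k}{j_k}\Big\rfloor,\qquad m_k=\Big\lfloor\frac{Pc_k}{q+1-j_k}\Big\rfloor\quad(k\in[1:K]),\qquad m_{K+1}=\Big\lfloor\frac{PY}q\Big\rfloor.$$

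Cut the vertical side of the unit square at all multiples of $1/n_1,\dots,1/n_K$, and draw one row through the interior of each piece. Cut the horizontal side at all multiples of $1/m_1,\dots,1/m_{K+1}$, and draw one column through the interior of each piece.

For $k\in[1:K]$, *layer* $k$ consists of the $n_km_k$ congruent rectangles that tile the square in $n_k$ horizontal and $m_k$ vertical strips. Above the square, add $\lceil PT\rceil$ *extra rows*, each carrying $m_{K+1}$ equal intervals that split the horizontal side. All weights are 1 and all demands are $q$.

For large $P$, an open interval of length $1/n_k$ contains at most $\lceil n_l/n_k\rceil\le L$ multiples of $1/n_l$. So all heights are at most $L(K-1)+1$.

Give each column $PY$ times the length of its piece, each row of the square $PZ$ times the length of its piece, and each extra row the value 0. By (8) and the choice of $m_{K+1}$, this solution is feasible. Hence $LP\le P(Y+Z)$.

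Now take an integral solution with total column multiplicity $X$ and total row multiplicity $U$. We show that $X+U\ge PT-2q$, and we may assume that $U<PT$. Then some extra row has multiplicity 0, so $X\ge qm_{K+1}\ge Pc_{K+1}-q$.

In layer $k$, some rectangle receives at most $\lfloor U/n_k\rfloor+\lfloor X/m_k\rfloor$. This must be at least $q$, so $U\ge j_kn_k$ or $X\ge(q+1-j_k)m_k$. Therefore

$$U\ge Pr_k-q\quad\text{or}\quad X\ge Pc_k-q\qquad\forall k\in[1:K].$$

Let $k\in[0:K]$ be the largest index with $U\ge Pr_k-q$. Then $X\ge Pc_{k+1}-q$, and (9) gives $X+U\ge PT-2q$. Letting $P\to\infty$ proves the lemma. $\square$

**Proof of Theorem 4.3.** *The case $q=1$.* Let $K=\lceil h/3\rceil$, $\omega=\frac\pi{2K+2}$ and $S_j=\sin(j\omega)$. Take $Y=Z=j_k=1$, $T=4\cos^2\omega$, and

$$r_k=2\cos\omega\,\frac{S_{2k}}{S_{2k+1}},\qquad c_k=2\cos\omega\,\frac{S_{2k}}{S_{2k-1}}\qquad(k\in[1:K]).$$

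We have $S_{j-1}+S_{j+1}=2S_j\cos\omega$ and $S_0=S_{2K+2}=0$. It follows that $1/r_k+1/c_k=1$, that $r_k+c_{k+1}=T$ for $k\in[0:K-1]$, and that $r_K=T$. So (8) and (9) hold.

All $r_k$ and $c_k$ are less than 4. Hence $\frac43<r_k<4$ for $k\in[1:K]$, and we may take $L=3$. As $3K-2\le h$, Lemma 4.4 gives

$$\gamma_1(1,h)\ge2\cos^2\omega\ge2-2\omega^2\ge2-\frac{9\pi^2}{2h^2}\ge2-\frac{45}{h^2}.$$

*The case $q\ge2$.* The bound is trivial for $h\le14$, so assume that $D=\lceil h/14\rceil\ge2$. Take $Y=q$, $Z=\sqrt2$, $K=2D-1$, and

$$r_k=\frac{\sqrt2\,(1+\rho_k)}{t_0},\qquad c_k=\frac{q+\kappa_k}{t_0}.$$

The triples $(j_k,\rho_k,\kappa_k)$ are, in this order:

- $(2,\,-\frac12,\,2)$;
- $(2,\,-2^{-i/2},\,2^{1-i/2})$ for $i=3,\dots,D$;
- $(1,\,2^{-i/2},\,-2^{-i/2})$ for $i=D,D-1,\dots,1$.

Condition (8) becomes

$$\frac{j_k}{1+\rho_k}+\frac{q+1-j_k}{1+\kappa_k/q}\ge q+1.$$

We use $\frac1{1+s}\ge1-s$ for $s>-1$. For the first triple, the left-hand side is at least $4+(q-1)(1-2/q)\ge q+1$. For the other triples it suffices that $j_k\rho_k+(q+1-j_k)\kappa_k/q\le0$. This expression equals $2\rho_k/q<0$ in the second group and $0$ in the third.

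The values $r_0=0$ and $c_{K+1}=Y$ correspond to $\rho_0=-1$ and $\kappa_{K+1}=-t_0$. For all $k\in[0:K]$,

$$t_0(r_k+c_{k+1})=q+\sqrt2+(\sqrt2\rho_k+\kappa_{k+1}).$$

The last bracket equals $2-\sqrt2$ for $k=0$, and $1-t_0$ for $k=K$. It equals $-(1+\sqrt2)2^{-D/2}$ at the step from $j=2$ to $j=1$, and it is zero at every other step. So (9) holds with $T=(q+\sqrt2)(1-2^{-D/2})/t_0$.

Finally, $(1+\rho_k)/j_k\in[\frac14,\frac74)$, so we may take $L=7$. As $7(K-1)+1=14D-13\le h$, Lemma 4.4 gives

$$\gamma_1(q,h)\ge\frac{q+1}q\,(1-2^{-D/2})\ge\frac{q+1}q-2^{1-h/28}.\qquad\square$$

# 5 The Algorithm *SCALE*.

For $2\le h<\infty$ we do not know the exact value of $\gamma(q,h)$. In Subsection 5.1 we show that the algorithm of Figure 2 nevertheless achieves it up to $\varepsilon$. Subsection 5.2 shows that under UGC nothing better is possible.

> 1. compute an optimal solution $(y,z)$ of the LP-relaxation of (2); if $Y=0$, return an optimal solution of $\mathrm{IP}^z(d)$;
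> 2. for each $\lambda=j\varepsilon\,LP/Y$ with $j\in[0:\lceil3/\varepsilon\rceil]$, put $a_i=\lfloor\lambda x_i\rfloor$, solve $\mathrm{IP}^y(a)$ and $\mathrm{IP}^z(d-a)$, and combine the two solutions;
> 3. return the cheapest combination.

Figure 2: Algorithm *SCALE* with parameter $\varepsilon>0$.

## 5.1 An approximation result.

**Theorem 5.1.** *For every instance of WRSP$(q,h)$, SCALE returns a solution of value at most $(\gamma(q,h)+\varepsilon)LP$. For unit weights the value is at most $(\gamma_1(q,h)+\varepsilon)LP$.*

**Proof.** Let $\gamma\le2$ be the relevant gap. If $Y=0$, the result follows from Lemma 2.1, so let $Y>0$.

For $\lambda\ge0$, let $\chi(\lambda)$ be the optimum value of $\mathrm{IP}^z(d-\lfloor\lambda x\rfloor)$, and put $\Phi(\lambda)=\lambda Y+\chi(\lambda)$. The combination computed for $\lambda$ costs at most $\Phi(\lambda)$. Since $\chi$ is nonincreasing, rounding any $\lambda\le3LP/Y$ up to a value tried in Step 2 increases $\Phi$ by at most $\varepsilon LP$. For larger $\lambda$ we have $\Phi(\lambda)>3LP$. It is therefore enough to prove that $\inf_\lambda\Phi(\lambda)\le\gamma LP$.

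Let $P\ge2$ be an integer. If $x_i>0$, put $n_i=\lfloor PY/x_i\rfloor$. As $x_i\le Y$, we have $n_i\ge(P-1)Y/x_i$. If $x_i=0$, put $n_i=\lceil3P\cdot LP\rceil$.

Build a new instance with $\prod_in_i$ columns of weight 1, and with $P$ copies of the original sequence of rows, placed one above the other. In each copy, replace rectangle $i$ by $n_i$ rectangles that have row set $R_i$ and demand $d_i$, and that split the columns into equal parts. The new instance belongs to the same class as the original one.

Spreading a total of $PY$ evenly over the columns, and using $z$ in each copy, gives a fractional solution of value $P\cdot LP$. So the new instance has an integral solution of value at most $\gamma P\cdot LP$. Let $X\le2P\cdot LP$ be its total column multiplicity, and put $\lambda=X/((P-1)Y)$.

In each copy, one of the rectangles replacing $i$ receives at most $\lfloor X/n_i\rfloor\le\lfloor\lambda x_i\rfloor$ from the columns. Hence each copy of the rows costs at least $\chi(\lambda)$, and

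$$\gamma P\cdot LP\ge X+P\chi(\lambda)\ge(P-1)\Phi(\lambda).$$

Letting $P\to\infty$ completes the proof. $\square$

## 5.2 Tightness.

**Theorem 5.2.** *Assume UGC. Let $q\ge1$, $h\in\mathbb N\cup\{\infty\}$ and $\varepsilon>0$. It is NP-hard to approximate WRSP$(q,h)$ within $\gamma(q,h)-\varepsilon$, and to approximate its unit-weight case within $\gamma_1(q,h)-\varepsilon$.*

The reduction is that of Kumar et al. [10]. Treating all columns as one variable and all rows as another, with coupled shifts and an absorbing symbol, is due to Elbassioni et al. [4]. What we add is that the method accommodates demands and preserves heights. A full proof is in the appendix.

**Corollary 5.3.** *Assume UGC and P $\ne$ NP. For every $q\ge1$, the best polynomial-time approximation ratio for stabbing with demands at least $q$ is $\alpha_q$ for intervals and $\frac{q+1}q$ for rectangles. This holds for unit weights and for arbitrary weights, and SWEEP achieves both ratios.*

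**Proof.** Combine Theorem 5.2 with Theorems 3.1, 3.2 and 4.3, and with (3) at $t=t_0$. $\square$

# 6 Conclusion

For intervals with demands at least $q$, the integrality gap is the root $\alpha_q$ of $\alpha^q=eq(\alpha-1)$. Every finite bound $h$ on the height keeps the gap below $\frac{q+1}q$. The saving is exponentially small in $h$ for each fixed $q\ge2$, and of order $h^{-2}$ for $q=1$ with unit weights. Under UGC these gaps are the approximation thresholds.

Two questions remain open. The first is the exact value of $\gamma(q,h)$ for $2\le h<\infty$. The second is the order of $2-\gamma(1,h)$ for arbitrary row weights, which we have placed between $h^{-4}$ and $h^{-2}$. Our proof of the sharper bound needs the dual solution to be a single family of row-disjoint rectangles, and this fails when the rows have different weights.

# 7 Appendix.

**Lemma 7.1.** *Equation (1) has exactly one root $\alpha_q$ in $(1,\frac{q+1}q)$. The number $\beta=q(\alpha_q-1)$ satisfies $\beta>e^{-1/2}$ for $q\ge2$, and $\beta=1-q^{-1/2}+O(q^{-1})$.*

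**Proof.** In terms of $\beta$, equation (1) reads $q\ln(1+\beta/q)-\ln\beta=1$. On $(0,1]$ the left-hand side has derivative $\frac1{1+\beta/q}-\frac1\beta<0$. It falls from $+\infty$ to $q\ln(1+1/q)<1$, so there is exactly one root. The root satisfies

$$\beta-1-\ln\beta=\beta-q\ln(1+\beta/q)\le\frac{\beta^2}{2q}. \tag{10}$$

If $q\ge2$ and $\beta\le e^{-1/2}$, the left-hand side of (10) is at least $e^{-1/2}-\frac12>0.1$, while the right-hand side is at most $\frac1{4e}<0.1$. Hence $\beta>e^{-1/2}$.

The left-hand side of (10) is at least $(1-\beta)^2/2$, so $1-\beta\le q^{-1/2}$. Expanding both sides of the equality in (10) now gives $(1-\beta)^2=q^{-1}+O(q^{-3/2})$, which proves the last assertion. $\square$

The proof of Theorem 5.2 uses two published results.

A *unique game* consists of a bipartite graph with vertex classes $\mathcal U$ and $\mathcal V$, and a permutation $\pi_e$ of $[1:L]$ for each edge $e$. A labeling $\Lambda$ of the vertices satisfies the edge $e=(u,v)$ if $\Lambda(v)=\pi_e(\Lambda(u))$.

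**Fact A** (Khot and Regev [8, Section 3]). *Assume UGC. For every $\zeta>0$ there is an $L$ such that, for unique games in which all vertices of $\mathcal V$ have the same degree, it is NP-hard to distinguish between the following cases.*

- *Yes: some labeling satisfies all edges at a $(1-\zeta)$-fraction of the vertices of $\mathcal V$.*
- *No: no labeling satisfies more than a $\zeta$-fraction of the edges.*

Let $\Omega$ be a finite set with the uniform measure, and let $f:\Omega^L\to[0,1]$. We write $I_\ell^{\le k}(f)$ for the degree-$k$ influence of coordinate $\ell$ on $f$ [3, Definition 2.5]. It is a convex function of $f$ with values in $[0,1]$, and $\sum_\ell I_\ell^{\le k}(f)\le k$.

**Fact B** (a special case of Dinur et al. [3, Theorem 3.1]). *Let $T$ be a symmetric, irreducible and aperiodic Markov operator on $\Omega$, and let $\xi>0$. There are $k$ and $\delta>0$, independent of $L$, with the following property. If $f,g:\Omega^L\to[0,1]$ have means at least $\xi$ and $\langle f,T^{\otimes L}g\rangle=0$, then $I_\ell^{\le k}(f)\ge\delta$ for some $\ell$.*

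**Proof of Theorem 5.2.** Fix an instance $\mathcal I$ of the class in question whose ratio $OPT/LP$ is within $\varepsilon/2$ of the gap. Let $(y,z)$ be a rational optimal LP solution, and let $D$ be a large multiple of its common denominator. Put $\Omega=[0:D-1]\cup\{*\}$. For $\theta\in[0:D-1]$, define

$$y^\theta_c=\lfloor y([1:c])+\theta/D\rfloor-\lfloor y([1:c-1])+\theta/D\rfloor,$$

and define $z^\theta$ in the same way. The averages of these vectors over $\theta$ are $y$ and $z$. Let $y^*$ and $z^*$ give every line the multiplicity $d_{\max}=\max_id_i$, and let $c^*$ be the cost of $(y^*,z^*)$.

Say that $(\theta,\theta')\in\Omega^2$ *covers* rectangle $i$ if $y^\theta(C_i)+z^{\theta'}(R_i)\ge d_i$. Every pair containing $*$ covers $i$.

For $\theta\ne*$, the number $y^\theta(C_i)$ is $y(C_i)$ rounded up or down, and similarly for $z^\theta(R_i)$. So if $i$ is not critical, every pair covers it. If $i$ is critical, the fractional parts of $y(C_i)$ and $z(R_i)$ add up to at least 1. Then at least as many shifts round $z(R_i)$ up as round $y(C_i)$ down. In either case there is a permutation $\sigma_i$ of $\Omega$ that fixes $*$ and for which every pair $(\theta,\sigma_i(\theta))$ covers $i$.

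Given a unique game, we build an instance $\mathcal J$ as follows. For each $(v,\omega)\in\mathcal V\times\Omega^L$ there is a *column block*, which is a consecutive copy of the columns of $\mathcal I$, and a *row block*, which is a consecutive copy of its rows. The lines keep their weights. Let $W=|\mathcal V||\Omega|^L$.

Consider two edges $e=(u,v)$ and $e'=(u,v')$, possibly equal, a rectangle $i$, and words $\omega,\omega'\in\Omega^L$. If $(\omega_{\pi_e(\ell)},\omega'_{\pi_{e'}(\ell)})$ covers $i$ for all $\ell$, we add a rectangle of demand $d_i$. It meets exactly the columns $C_i$ of block $(v,\omega)$ and the rows $R_i$ of block $(v',\omega')$. The instance $\mathcal J$ has polynomial size and belongs to the same class as $\mathcal I$.

*Claim 1.* In the Yes case, $OPT(\mathcal J)\le W\big(LP(\mathcal I)+(1/D+\zeta)c^*\big)$.

Let $\Lambda$ be the labeling of the Yes case. If all edges at $v$ are satisfied, give the two blocks $(v,\omega)$ the vectors $y^\theta$ and $z^\theta$ with $\theta=\omega_{\Lambda(v)}$. Give all other blocks $y^*$ and $z^*$. The condition at $\ell=\Lambda(u)$ shows that this solution is feasible. Averaging over $\omega$ gives the bound on its cost.

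*Claim 2.* Let $\eta\in(0,1)$. If $\zeta$ is small enough in terms of $\mathcal I$, $D$ and $\eta$, then in the No case $OPT(\mathcal J)\ge(1-\eta)^2W\cdot OPT(\mathcal I)$.

Suppose that there is a cheaper solution. We may assume that all its multiplicities are at most $d_{\max}$. Call the vector of multiplicities on a block its *pattern*, and let $K$ be the total number of possible column patterns and row patterns.

For a pattern $p$, let $F_{v,p}(\omega)=1$ if the block $(v,\omega)$ of the appropriate kind has pattern $p$, and let $F_{v,p}(\omega)=0$ otherwise. Let $f_{u,p}(\omega)$ be the average of $F_{v,p}(\omega\circ\pi_e^{-1})$ over the edges $e=(u,v)$ at $u$. Put

$$c(u)=\sum_p\operatorname{cost}(p)\,\mathbb E[f_{u,p}].$$

For a uniformly random edge $(u,v)$, the mean of $c(u)$ is the cost of the solution divided by $W$. By Markov's inequality, $c(u)<(1-\eta)OPT(\mathcal I)$ with probability at least $\eta$. Fix a vertex $u$ with this property.

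Call a pattern $p$ *frequent* if $\mathbb E[f_{u,p}]\ge\eta/K$. The frequent column patterns have total mass at least $1-\eta$, and so do the frequent row patterns. Let $p$ be the cheapest frequent column pattern and $p'$ the cheapest frequent row pattern. Together they cost at most $c(u)/(1-\eta)<OPT(\mathcal I)$. Hence they fail to meet the demand of some rectangle $i$ of $\mathcal I$.

Define a Markov operator $T$ on $\Omega$ by $T(\theta,*)=T(*,\theta)=\frac1{D+1}$ for all $\theta\in\Omega$, and $T(\theta,\theta)=\frac D{D+1}$ for $\theta\ne*$. All other entries are zero. This operator is symmetric, irreducible and aperiodic. If $T(\theta,\theta')>0$, then $(\theta,\sigma_i(\theta'))$ covers $i$.

Put $f=f_{u,p}$ and $g(\omega)=f_{u,p'}(\sigma_i\circ\omega)$. A positive term in $\langle f,T^{\otimes L}g\rangle$ would give a copy of $i$ in $\mathcal J$ whose two blocks have the patterns $p$ and $p'$. This contradicts feasibility, so the inner product is zero. Fact B with $\xi=\eta/K$ gives an $\ell$ with $I^{\le k}_\ell(f)\ge\delta$, and we set $\Lambda(u)=\ell$. By convexity, at least a $\delta/2$-fraction of the edges $e=(u,v)$ at $u$ satisfy $I^{\le k}_{\pi_e(\ell)}(F_{v,p})\ge\delta/2$.

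For each $v$, list the coordinates whose degree-$k$ influence on some $F_{v,p}$ is at least $\delta/2$. This list has at most $2kK/\delta$ entries. Choose $\Lambda(v)$ uniformly from the list if it is nonempty, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least $\eta\delta^2/(4kK)$. This number does not depend on $L$, so for smaller $\zeta$ it contradicts the No case. This proves Claim 2.

Choose $\eta$ small and $D$ large, and then $\zeta$ small. The ratio between the bounds in Claims 2 and 1 is then within $\varepsilon/2$ of $OPT(\mathcal I)/LP(\mathcal I)$, and Fact A completes the proof. $\square$
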